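# The Limit of Random Projection in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection lets a linear bandit algorithm work with $m$ coordinates of each context instead of $n$. When arms are too numerous to try one by one, the known regret bounds for this approach are at least of the order of the horizon $T$. We determine how far they can be improved. For $m\le n/400$, the minimax regret of algorithms that see only projected contexts is, in this many-armed regime,
$$\Theta\Big(T\min\Big\{1,\frac{\sqrt{n/m}}{\log n}\Big\}\Big).$$
Average regret can therefore vanish if and only if the dimension is reduced by a factor $o(\log^2 n)$. The lower bound holds for every distribution of the projection matrix, with fixed arms and noiseless payoffs. The upper bound is attained for time-varying contexts by a polynomial-time algorithm that extrapolates $O(\log n)$ projected ridge regressions.

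## 1. Introduction

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms and sees only that arm's payoff. Without further structure, nothing useful can be guaranteed in $T\ll K$ rounds. Linear bandits supply such structure. If mean payoffs are linear in contexts from $\mathbb R^n$, then regret $\tilde O(n\sqrt T)$ is achievable for every $K$ (Abbasi-Yadkori et al., 2011).

Large $n$ makes these algorithms expensive. The CBRAP algorithm (Yu et al., 2017) multiplies each context by a random $m\times n$ matrix and applies an upper confidence rule in $\mathbb R^m$. Its corrected analysis (Yu, 2019) gives regret $\tilde O(m\sqrt T+\epsilon_1\sqrt m\,T)$, where $\epsilon_1$ is the distortion of inner products. That analysis needs $\epsilon_1\gtrsim m^{-1/2}$, so the second term is at least of order $T$ for every $m<n$.

It is not clear that this loss is necessary. The factor $\sqrt m$ is unavoidable for arbitrary approximation errors (Lattimore et al., 2020). Here, however, the errors come from the learner's own randomness, and the original problem is exactly linear in a dimension that may be far below $K$ and $T$.

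We find the best possible coefficient of the linear term. It is
$$\rho(n,m)=\min\Big\{1,\frac{\sqrt{n/m}}{\log n}\Big\}.$$
Our contributions are as follows.

- **A lower bound (Theorem 2).** For $m\le n/400$, $K\ge 2T$ and $T\le e^{\sqrt n}$, every projection and every algorithm incur regret $\Omega(\rho T)$. At $m=n/\log^2n$ and $T=n^{100}$, for example, projection raises the regret from $\tilde O(T^{0.51})$ to $\Omega(T)$. Yet with $K=2T$ a Gaussian projection preserves all relevant inner products to within $\tilde O(n^{-1/2})$.
- **A matching algorithm (Theorem 1).** With a Gaussian projection as in CBRAP, regret $O(n^{1.1}+\rho T)$ is achievable when $\log(KT)\le n^{0.05}$. Keeping any fixed fraction of the dimensions thus gives regret $O(1/\log n)$ per round.

## 2. Preliminary and Related Work

### 2.1 Notations and Gaussian Inequalities

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. The letters $c,C$ denote positive absolute constants. **Throughout, $n$ exceeds a sufficiently large absolute constant.**

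Let $g$ be a standard Gaussian vector and $G$ a standard Gaussian $s\times s'$ matrix. We use four standard facts (Pisier, 1986; Gordon, 1988; Vershynin, 2018).

- **(G1)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\Pr(|f(g)-\mathbb Ef(g)|\ge u)\le2e^{-u^2/2}$.
- **(G2)** For smooth $f$ and $p\ge2$, $\|f(g)-\mathbb Ef(g)\|_{L^p}\le C\sqrt p\,\big\|\|\nabla f(g)\|\big\|_{L^p}$.
- **(G3)** If $s\le s'$, then with probability at least $1-2e^{-u^2/2}$ all singular values of $G$ are within $\sqrt s+u$ of $\sqrt{s'}$.
- **(G4)** For a closed set $\mathcal T$ of unit vectors, with probability at least $1-e^{-u^2/2}$,
$$\min_{v\in\mathcal T}\|Gv\|\ge\sqrt{s-1}-\mathbb E\max_{v\in\mathcal T}\langle g,v\rangle-u.$$

### 2.2 Contextual Bandits with Linear Payoffs

An instance consists of a parameter $\theta$ and contexts $x_{t,y}$, for $t\in[T]$ and $y\in[K]$. All lie in the unit ball of $\mathbb R^n$ and are fixed before play. In round $t$ the learner picks $a_t\in[K]$ and receives $\pi_t=x_{t,a_t}^\top\theta+\eta_t$. The noise satisfies $\mathbb Ee^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all real $\lambda$, conditionally on the past and on the learner's randomness. The regret is
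$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_y x_{t,y}^\top\theta-x_{t,a_t}^\top\theta\Big).$$

### 2.3 Random Projection

**Definition 1.** An *$m$-projected algorithm* draws a matrix $M\in\mathbb R^{m\times n}$ from a distribution of its choice, independently of the instance. It knows $M$, sees $(Mx_{t,y})_{y\in[K]}$ before acting in round $t$, and sees its payoffs. Its computation is unrestricted.

Let $\mathcal R(n,m,K,T)$ be the infimum of the worst-case regret over these algorithms. The definition covers CBRAP with either of its matrices, as well as sparse and structured projections.

### 2.4 Related Work

For $m$-dimensional features with uniform error $\epsilon_1$, Lattimore et al. (2020), building on Du et al. (2020), give upper and lower bounds of order $\epsilon_1\sqrt m\,T$ up to logarithms. The upper bound is trivial for random projections. The hard features can be viewed as a projection of $K$ orthonormal vectors, but this needs $n\ge K$, and then the problem is equally hard before projection. Bounds polynomial in $K$ (Abe and Long, 1999; Foster and Rakhlin, 2020) are trivial when $K\ge T$.

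Covariance sketching methods (Kuzborskij et al., 2019; Wen et al., 2024) read the full contexts and are outside Definition 1. Dasarathy et al. (2026) study randomly masked contexts under a low-rank assumption.

Our proofs draw on three earlier ideas.

- Verzelen and Gassiat (2018) and Kong and Valiant (2018) use moment matching to hide the unexplained variance of a regression with unknown covariance. The latter also estimate it by polynomial approximation, using sums over distinct indices. Their lower bounds match a fixed number of moments and, in our notation, concern $m\le n^{1-\delta}$. Lemma 4 matches $\Theta(\log n)$ moments and allows $m$ proportional to $n$.
- Sketching acts as additional ridge regularization (LeJeune et al., 2024, and references there). Lemma 2 is a finite-sample form of this known equivalence, proved with the tails we need.
- A holdout sample can be reused if it rarely changes the analyst's decisions (Dwork et al., 2015). We use half of the projection this way.

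## 3. The XRAP Algorithm

### 3.1 Overview of XRAP

Our algorithm is called eXtrapolated RAndom Projection (XRAP). A projected ridge regression imitates an unprojected one whose regularization cannot be made small. XRAP combines $O(\log n)$ such regressions to imitate one with regularization smaller by a factor of order $\log^2n$. It explores when some arm is poorly predicted and otherwise plays greedily.

Assume $n/\log^2n\le m\le n$, and set
$$\ell=\lfloor m/2\rfloor,\quad N=\lceil n^{1.1}\rceil,\quad k=\Big\lfloor\frac{\log n}{1400}\Big\rfloor,\quad \tau=\frac8{k^2},\quad \alpha^2=\frac{32n\tau}{\ell},\quad \epsilon=n^{-0.02}.$$
Let $\beta_j=(2k+j)/(16k)\in(1/8,1/4]$ for $j\in[2k]$. Let $\mathcal B\subset[1/8,1]$ be an $\epsilon$-net of that interval with at most $2/\epsilon$ points. The coefficients $c_j,c'_j$ are defined in Lemma 1.

For a list $S=(x_1,x_2,\dots)$ of at most $N$ contexts, put $\Sigma_S=\frac\ell N\sum_sx_sx_s^\top$, so that $\operatorname{tr}\Sigma_S\le\ell$. For $H\in\mathbb R^{\ell\times n}$, define
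$$Q_b=(I+bH\Sigma_SH^\top)^{-1},\qquad \hat\gamma_b=\frac{\operatorname{tr}Q_b}\ell,\qquad b_j\in\arg\min_{b\in\mathcal B}|b\hat\gamma_b-\beta_j|.$$
Write $z=Hx$ and $z_s=Hx_s$, and let $\pi_{(s)}$ be the payoff observed for $x_s$. The estimated uncertainty and payoff of $x$ are
$$\hat w_H(x)=\sum_jc_j'\,\frac{z^\top Q_{b_j}z}{\hat\gamma_{b_j}},\qquad \hat\pi_H(x)=\sum_jc_j\,\frac{b_j\ell}N\sum_s(z^\top Q_{b_j}z_s)\,\pi_{(s)}.$$
Both are computed in polynomial time from projected contexts and payoffs.

**Algorithm 1 (XRAP).** Draw independent $H_1,H_2\in\mathbb R^{\ell\times n}$ with i.i.d. $\mathcal N(0,1/\ell)$ entries. Stack them to form $M$, adding a zero row if $m$ is odd. Start with $S$ empty. In each round:

1. If $|S|<N$ and some arm has $\hat w_{H_1}>2\alpha^2$, play the first such arm and append it to $S$.
2. Otherwise, if $|S|<N$ and some arm has $\hat w_{H_2}>4\alpha^2$, play the first such arm and append it to $S$.
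3. Otherwise, play an arm maximizing $\hat\pi_{H_2}$.

## 4. Theoretical Analysis

Sections 4.1 and 4.2 can be read independently.

### 4.1 Upper Bound

We first construct the extrapolation, using the classical Chebyshev rational functions (Borwein and Erdélyi, 1995).

**Lemma 1.** There are functions $q(\sigma)=\sum_{j\le2k}\frac{c_j}{1+\beta_j\sigma}$ and $\psi(\sigma)=\sum_{j\le2k}\frac{c'_j}{1+\beta_j\sigma}$ with $\sum_jc_j=1$, $\sum_j|c_j|\le n^{0.01}$, $\sum_j|c_j'|\le n^{0.01}$, and
$$\tfrac12q(\sigma)^2\le\psi(\sigma)\le4(1+\sigma/\tau)^{-2}\qquad(\sigma\ge0).$$

*Proof.* For $\mathcal J\subset[2k]$ of size $k$, define $\Phi$ by
$$\Phi(s^2)=\frac12\prod_{j\in\mathcal J}\frac{1+\mathrm i\sqrt{\beta_j}s}{1-\mathrm i\sqrt{\beta_j}s}+\frac12\prod_{j\in\mathcal J}\frac{1-\mathrm i\sqrt{\beta_j}s}{1+\mathrm i\sqrt{\beta_j}s}.$$
Then $\Phi(\sigma)$ is a real polynomial of degree $k$ divided by $\prod_{j\in\mathcal J}(1+\beta_j\sigma)$. It satisfies $\Phi(0)=1$ and $|\Phi|\le1$ on $[0,\infty)$. Also
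$$\Phi(-\tau)=\cosh\Big(2\sum_{j\in\mathcal J}\operatorname{artanh}\sqrt{\beta_j\tau}\Big)\ge\cosh2>3.$$
Put
$$q_{\mathcal J}(\sigma)=\frac{\Phi(-\tau)-\Phi(\sigma)}{(\Phi(-\tau)-1)(1+\sigma/\tau)}.$$
The singularity at $-\tau$ is removable, $q_{\mathcal J}(0)=1$, and $1\le(1+\sigma/\tau)q_{\mathcal J}(\sigma)\le2$ for $\sigma\ge0$. Take $q=q_{[k]}$ and $\psi=q_{[k]}\,q_{[2k]\setminus[k]}$. These satisfy the displayed inequalities.

Each of them equals $P(\sigma)/\prod_{j\le2k}(1+\beta_j\sigma)$ with $\deg P<2k$. Each therefore has the stated expansion, with $j$-th coefficient $P(-1/\beta_j)/\prod_{l\ne j}(1-\beta_l/\beta_j)$. In particular $\sum_jc_j=q(0)=1$.

On $[0,1]$ we have $|P|\le4(5/4)^{2k}$. Chebyshev's bound $|P(\sigma)|\le(2|2\sigma-1|)^{\deg P}\max_{[0,1]}|P|$, valid for $\sigma<0$, gives $|P(-1/\beta_j)|\le43^{2k}$. The denominator has absolute value at least
$$\frac{(j-1)!\,(2k-j)!}{(4k)^{2k-1}}\ge\frac{(2k-1)!}{(8k)^{2k-1}}\ge(4e)^{-2k}.$$
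So the absolute values of the coefficients sum to at most $2k(172e)^{2k}\le e^{14k}\le n^{0.01}$. ∎

**Lemma 2.** Let $H\in\mathbb R^{\ell\times n}$ have i.i.d. $\mathcal N(0,1/\ell)$ entries, and fix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\ell$. Put
$$Q=(I+H\Sigma H^\top)^{-1},\quad A=H^\top QH,\quad R=I-\Sigma A,\quad \gamma=\tfrac1\ell\mathbb E\operatorname{tr}Q,\quad \bar R=(I+\gamma\Sigma)^{-1}.$$
Then $1/2\le\gamma\le1$, and $\operatorname{tr}Q$ is a 1-Lipschitz function of $\sqrt\ell H$. For $\|x\|,\|y\|\le1$ and $2\le p\le\ell^{0.95}$,
$$\|x^\top(R-\bar R)y\|_{L^p}+\|x^\top(A-\gamma\bar R)y\|_{L^p}\le C\sqrt{p/\ell}.$$

*Proof.* Clearly $\gamma\le1$, and Jensen's inequality gives $\gamma\ge(1+\operatorname{tr}\Sigma/\ell)^{-1}\ge1/2$. Since $\|QH\Sigma^{1/2}\|\le1/2$, we have $\|QH\Sigma\|_F\le\sqrt\ell/2$. The Lipschitz claim follows from $\nabla_H\operatorname{tr}Q=-2Q^2H\Sigma$.

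*Means.* Differentiation gives $d(QH)=Q\,dH\,R-QH\Sigma\,dH^\top QH$. By Gaussian integration by parts,
$$\mathbb E\,x^\top Ay=\tfrac1\ell\mathbb E\big[\operatorname{tr}Q\cdot x^\top Ry\big]-\tfrac1\ell\mathbb E\langle QH\Sigma x,QHy\rangle.$$
The last term has absolute value at most $1/(2\sqrt\ell)$. Moreover $\operatorname{Var}\operatorname{tr}Q\le1$, and $x^\top(R-I)y=-\langle QH\Sigma x,Hy\rangle$ has $L^2$ norm at most $\sqrt\ell/2$. Hence $\mathcal E=\mathbb EA-\gamma\mathbb ER$ satisfies $\|\mathcal E\|\le\ell^{-1/2}$.

Taking expectations in $R+\Sigma A=I$ gives $\mathbb ER-\bar R=-\bar R\Sigma\mathcal E$. As $\|\bar R\Sigma\|\le2$, both means are within $3\ell^{-1/2}$ of their targets.

*Fluctuations.* Let $Y=\Sigma^{1/2}H^\top H\Sigma^{1/2}$ and $\Gamma=\Sigma R^\top=\Sigma^{1/2}(I+Y)^{-1}\Sigma^{1/2}$. Then $QH\Sigma=H\Gamma$, $\|H\Gamma\|^2\le\|\Gamma\|\le\ell$, and $R=I-(H\Gamma)^\top H$. Also
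$$dA=R^\top dH^\top QH+H^\top Q\,dH\,R,\qquad dR=-\Gamma\,dH^\top QH-(H\Gamma)^\top dH\,R.$$
So the gradients in $H$ of $x^\top Ay$ and $x^\top Ry$ have Frobenius norm at most $2\Xi^3$, where $\Xi=1+\|\Gamma\|+\|Hx\|+\|Hy\|$. By (G2), it suffices to prove $\|\Xi\|_{L^{3p}}\le C$. The terms $\|Hx\|$ and $\|Hy\|$ are covered by (G1).

Suppose $\Gamma v=\mu v$ with $\|v\|=1$ and $\mu>16$. The vector $u=\mu^{-1}(I+Y)^{-1}\Sigma^{1/2}v$ satisfies $\Sigma^{1/2}u=v$ and $\|u\|^2+\|Hv\|^2=1/\mu$. Thus $\|Hv\|<1/4$, and $v$ belongs to the fixed set of unit vectors of the form $\Sigma^{1/2}u$ with $\|u\|\le1/4$. On that set $\mathbb E\max\langle g,v\rangle\le\sqrt\ell/4$. So (G4) gives $\Pr(\|\Gamma\|>16)\le e^{-\ell/32}$. The $L^{3p}$ norm of $\|\Gamma\|$ is therefore at most $16+\ell e^{-\ell/(96p)}\le17$. ∎

For a list $S$, write $A_b,R_b,\gamma_b,\bar R_b$ for the quantities of Lemma 2 with $\Sigma=b\Sigma_S$. The last two depend only on $S$ and $b$. Define $w_S(x)=x^\top\psi(\Sigma_S)x$. Call $H$ *accurate at $(S,x)$* if
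$$|\hat\gamma_b-\gamma_b|\le\epsilon\quad\text{and}\quad|x^\top(A_b-\gamma_b\bar R_b)x|\le\epsilon\qquad\text{for all }b\in\mathcal B.$$

Suppose this holds. The map $b\mapsto b\hat\gamma_b$ is 1-Lipschitz. It is at most $1/8$ at $b=1/8$, and at least $1/4$ at the largest point of $\mathcal B$. Hence $|b_j\hat\gamma_{b_j}-\beta_j|\le\epsilon$ and $|b_j\gamma_{b_j}-\beta_j|\le2\epsilon$, which gives
$$\|\bar R_{b_j}-(I+\beta_j\Sigma_S)^{-1}\|\le2\epsilon/\beta_j\le16\epsilon.\tag{1}$$
Also $|x^\top A_bx/\hat\gamma_b-x^\top\bar R_bx|\le8\epsilon$. Since $\alpha\ge1/\log n$, accuracy implies
$$|\hat w_H(x)-w_S(x)|\le24\epsilon n^{0.01}\le\alpha^2.\tag{2}$$

Lemma 2 does not apply directly to the list built by XRAP, because that list depends on the projection. There are also too many lists for a union bound with those tails. The next lemma shows that the total error along a list concentrates much more strongly than any single error.

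**Lemma 3.** Suppose $\log(KT)\le n^{0.05}$, and let $B=\lfloor n^{0.75}\rfloor$. With probability at least $1-e^{-n}$, the following holds for every list $S=(x_s)$ of at most $N$ contexts of the instance: $H_1$ is accurate at $(S_{<s},x_s)$ for all but at most $B$ positions $s$.

*Proof.* It suffices to treat lists of length $N$. Fix one, fix $b\in\mathcal B$, and write $H=H_1$, $X=(x_1,\dots,x_N)$, $Z=HX$ and $\kappa=b\ell/N\le1$. Let $a_s=x_s^\top A_bx_s$ and $\bar a_s=\gamma_bx_s^\top\bar R_bx_s\in[0,1]$, both computed for the prefix $S_{<s}$. Consider
$$F=\sum_{s=1}^N\big|\log(1+\kappa a_s)-\log(1+\kappa\bar a_s)\big|.$$
Lemma 2 gives $\mathbb EF\le C\kappa N/\sqrt\ell\le C\sqrt\ell$.

Let $I+\kappa Z^\top Z=LL^\top$ be the Cholesky factorization. Taking ratios of leading minors shows that $L_{ss}^2=1+\kappa a_s$. Differentiating the factorization gives
$$d\log L_{ss}^2=\big(L^{-1}d(LL^\top)L^{-\top}\big)_{ss}=2\kappa\,\langle dH^\top ZL^{-\top}e_s,\;XL^{-\top}e_s\rangle.$$
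Now $\|ZL^{-\top}\|\le\kappa^{-1/2}$ and $\|XL^{-\top}\|_F\le\|X\|_F\le\sqrt N$. By Cauchy–Schwarz,
$$\sum_s|d\log L_{ss}^2|\le2\sqrt{\kappa N}\,\|dH\|_F\le2\sqrt\ell\,\|dH\|_F.$$
So $F$ is a 2-Lipschitz function of $\sqrt\ell H$.

There are at most $\exp(2n^{1.15})$ lists. Apply (G1) with $u=n^{0.6}$ and take a union bound over lists, prefixes and $b$. With probability at least $1-e^{-n}$, we have $F\le3n^{0.6}$ and $|\hat\gamma_b-\gamma_b|\le n^{0.6}/\ell\le\epsilon$ in every case.

A position with $|a_s-\bar a_s|>\epsilon$ contributes at least $\kappa\epsilon/3\ge\ell\epsilon/(24N)$ to $F$. Summing over $b$, the number of inaccurate positions is at most
$$\frac{144n^{0.6}N}{\ell\epsilon^2}=O(n^{0.74}\log^2n)\le B.\qquad∎$$

**Theorem 1.** If $n/\log^2n\le m\le n$ and $\log(KT)\le n^{0.05}$, then XRAP satisfies
$$\mathrm{Regret}(T)\le2N+2+7\alpha T\le C\Big(n^{1.1}+\frac{\sqrt{n/m}}{\log n}\,T\Big).$$

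*Proof.* Condition on an $H_1$ for which Lemma 3 holds.

*The second half is always accurate.* The list at the start of round $t$ is determined by $H_1$, by $t$, and by the rounds and arms of the earlier uses of Step 2. So all lists that can arise after at most $B$ such uses lie in a family $\mathcal L$ that does not depend on $H_2$, with $|\mathcal L|\le T(KT+1)^B=\exp(O(n^{0.8}))$.

Apply Lemma 2 with $p=n^{0.9}$, Markov's inequality, and (G1) for $\hat\gamma_b$. With probability at least $1-\exp(-n^{0.9}/2)$, for every $S\in\mathcal L$ and every context $x$, the matrix $H_2$ is accurate at $(S,x)$ and satisfies
$$|\theta^\top(R_b-\bar R_b)x|\le\epsilon\qquad(b\in\mathcal B).\tag{3}$$
Condition on such an $H_2$.

Suppose Step 2 appends $x$ to a list $S\in\mathcal L$. Then $w_S(x)>3\alpha^2$ by (2), while $\hat w_{H_1}(x)\le2\alpha^2$. So $H_1$ is inaccurate at that position. This would apply to each of the first $B+1$ uses of Step 2, contradicting Lemma 3. Hence Step 2 is used at most $B$ times, and the list at the start of every round is in $\mathcal L$.

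*The cap is never reached.* The potential $\operatorname{tr}(I+\Sigma_S/\tau)^{-1}$ starts at $n$ and stays positive. Put $\mu=\ell/(N\tau)\le1$. By the Sherman–Morrison formula and Lemma 1, appending $x$ lowers the potential by at least
$$\tfrac\mu2\,x^\top(I+\Sigma_S/\tau)^{-2}x\ge\tfrac\mu8\,w_S(x).$$
At every position where $H_1$ is accurate, the appended context has $w_S(x)>\alpha^2$. There are at most $8n/(\mu\alpha^2)=N/4$ such positions. Thus $|S|\le N/4+B<N$ throughout.

*Greedy rounds.* In a round that uses Step 3, every offered context $x$ therefore has $w_S(x)\le5\alpha^2$. The noiseless part of $\hat\pi_{H_2}(x)$ is $\sum_jc_j\theta^\top(I-R_{b_j})x$. By (1) and (3), it is within $17n^{-0.01}$ of $\theta^\top x-\theta^\top q(\Sigma_S)x$. Lemma 1 gives
$$|\theta^\top q(\Sigma_S)x|\le\sqrt{2w_S(x)}\le\sqrt{10}\,\alpha.$$

Steps 1 and 2 do not use payoffs. Given $M$, the noise in $\hat\pi_{H_2}(x)$ is thus a fixed linear combination of the $\eta_t$. For each $b\in\mathcal B$,
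$$\sum_s\Big(\frac{b\ell}Nz^\top Q_bz_s\Big)^2=\frac{b\ell}Nz^\top(Q_b-Q_b^2)z\le\frac{2\ell}N\le n^{-0.1}.$$
So the combination has coefficient norm at most $n^{-0.04}$. Its absolute value exceeds $n^{-0.01}$ with probability at most $2\exp(-n^{0.06}/2)$, and we take a union bound over the $KT$ contexts.

Outside events of total probability at most $1/T$, all estimates in greedy rounds have error at most $\sqrt{10}\alpha+18n^{-0.01}\le3.5\alpha$. Each greedy round then costs at most $7\alpha$. Any round costs at most 2, and at most $N$ rounds are not greedy. ∎

### 4.2 Lower Bound

We place all arms but one in the hyperplane $\theta^\perp$, so that they pay zero. From the many projected arms, the learner can learn their covariance essentially exactly. The task is to make the remaining arm look like one more sample with that covariance.

Assume for now that $n/\log^2n\le m\le n/400$, and set
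$$r=\lceil3\log n\rceil,\qquad h=\frac n{100r^2}.$$
Let $\lambda_1,\dots,\lambda_r$ be the extremal points of the Chebyshev polynomial $T_{r-1}$, transported to $[r^{-2},1]$. Let $-\nu_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial for these nodes. With $\lambda_0=0$ and $\nu_0=1$,
$$\sum_{j=0}^r\nu_jP(\lambda_j)=0\qquad\text{whenever }\deg P<r.\tag{4}$$
The signs of $\nu_1,\dots,\nu_r$ alternate, so
$$\sum_{j=1}^r|\nu_j|=T_{r-1}\Big(\frac{r^2+1}{r^2-1}\Big)\le\Big(\frac{r+1}{r-1}\Big)^{r-1}\le e^2.$$

Divide $\mathbb R^d$ into blocks indexed by $0,1,\dots,r,\star$, of sizes
$$d_0=1,\qquad d_j=\big\lceil2h|\nu_j|/\lambda_j+\sqrt n\big\rceil\ \ (j\in[r]),\qquad d_\star=100m+1.$$
Put $\lambda_\star=1$ and $\nu_\star=0$. Let $\Lambda$ be the diagonal matrix equal to $\lambda_j$ on block $j$. Then
$$d\le2+15hr^2+r(\sqrt n+1)+100m\le n/2,$$
$$\operatorname{tr}\Lambda\le1+15h+r(\sqrt n+1)+100m\le121m.$$

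Let $G$ be a standard Gaussian $m\times d$ matrix, and put $W=G\Lambda G^\top$. Write $g_{j,i}$ for the $i$-th column in block $j$, and $g_0=g_{0,1}$. For a fixed $u\in\mathbb R^d$, rotation invariance within blocks shows that the law of $(W,Gu)$ depends only on the vector $\omega$ of squared block norms of $u$. Call this law $P_\omega$.

**Lemma 4.** If $\omega_0=1$ and both $\omega$ and $\omega+h\nu$ are nonnegative, then $\mathrm{TV}(P_\omega,P_{\omega+h\nu})\le9/\sqrt n$.

*Proof.* For $t\in[0,h]$, let $z_t=\sum_j\sqrt{\omega_j+t\nu_j}\,g_{j,1}$, so that $(W,z_t)\sim P_{\omega+t\nu}$. For a real symmetric $\Theta$ and $\xi\in\mathbb R^m$, put
$$\chi_t=\exp\big(\mathrm i\operatorname{tr}(\Theta W)+\mathrm i\xi^\top z_t\big),\qquad\phi_t=\mathbb E\chi_t,\qquad J_\lambda=(I-2\mathrm i\lambda\Theta)^{-1}.$$
We use three Gaussian integrals:
$$\begin{aligned}\mathbb E\,e^{\mathrm i\lambda g^\top\Theta g+\mathrm i\sqrt a\,\xi^\top g}&=e^{-a\xi^\top J_\lambda\xi/2}\;\mathbb E\,e^{\mathrm i\lambda g^\top\Theta g},\\ \mathbb E\big[gg^\top e^{\mathrm i\lambda g^\top\Theta g}\big]&=J_\lambda\;\mathbb E\,e^{\mathrm i\lambda g^\top\Theta g},\\ \mathbb E\big[(gg^\top-I)e^{\mathrm i\sqrt a\,\xi^\top g}\big]&=-a\,\xi\xi^\top\;\mathbb E\,e^{\mathrm i\sqrt a\,\xi^\top g}.\end{aligned}\tag{5}$$
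The first gives
$$\partial_t\phi_t=-\tfrac12\,\xi^\top\Big(\sum_{j=0}^r\nu_jJ_{\lambda_j}\Big)\xi\;\phi_t.$$
Put $D=I-J_1$. Iterating the identity $J_\lambda=J_1+(1-\lambda)DJ_\lambda$ yields
$$J_\lambda=\sum_{l<r}(1-\lambda)^lD^lJ_1+(1-\lambda)^rD^rJ_\lambda.$$
By (4), the polynomial part cancels:
$$\sum_{j=0}^r\nu_jJ_{\lambda_j}=D^r\sum_{j=0}^r\nu_j(1-\lambda_j)^rJ_{\lambda_j}.\tag{6}$$

We now represent the right side using columns that do not occur in $z_t$. Let $\Omega_i=I-g_{\star,i+1}g_{\star,i+1}^\top$ for $i\in[100m]$. Let $U$ be the average of $\Omega_{i_1}\cdots\Omega_{i_r}$ over all ordered tuples of distinct indices. Put
$$V=I+\sum_{j=1}^r\nu_j(1-\lambda_j)^rg_{j,2}g_{j,2}^\top,\qquad Y_t=\frac{\operatorname{tr}\big(UV(g_0g_0^\top-I)\big)}{2(1+t)}.$$
The factors in each term of $Y_t$ involve different columns, and $\chi_t$ is a product over columns. So (5) and (6) give $\partial_t\phi_t=\mathbb E[Y_t\chi_t]$. By uniqueness of Fourier transforms, every measurable set $E$ satisfies
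$$P_{\omega+h\nu}(E)-P_\omega(E)=\int_0^h\mathbb E\big[Y_t\mathbf 1_E(W,z_t)\big]\,dt.$$
Given $U$ and $V$, the trace in $Y_t$ has mean zero and variance at most $2\|UV\|_F^2$. Also $V$ is independent of $U$, and $\mathbb E\|V\|\le9m$. Hence
$$\mathrm{TV}(P_\omega,P_{\omega+h\nu})\le9mh\,\mathbb E\|U\|_F.\tag{7}$$

To bound $U$, expand $(\sum_i\Omega_i)^r$. A term with $r$ distinct indices is orthogonal in $L^2$ to any term with a repeated index, because some mean-zero $\Omega_i$ occurs exactly once in their inner product. There are at least $(99m)^r$ tuples of distinct indices. Therefore
$$\mathbb E\|U\|_F^2\le(99m)^{-2r}\,m\,\mathbb E\Big\|\sum_i\Omega_i\Big\|^{2r}.$$
Let $\zeta$ be the largest deviation from $10\sqrt m$ of a singular value of the $m\times100m$ matrix $(g_{\star,i+1})_i$. By (G3), $\|\zeta\|_{L^{4r}}\le\sqrt m+C\sqrt r\le1.5\sqrt m$. Thus $\|\sum_i\Omega_i\|\le20\sqrt m\,\zeta+\zeta^2$ has $L^{2r}$ norm at most $33m$. It follows that $\mathbb E\|U\|_F\le\sqrt m\,3^{-r}\le n^{-5/2}$, and (7) finishes the proof. ∎

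**Lemma 5.** There is a random vector $u^*\in\mathbb R^d$, independent of $G$, with the following properties.

1. Its coordinate in block $0$ is $\sqrt{1+h}$.
2. With probability $1-o(1)$, $\|u^*\|\le13\sqrt m$.
3. The law of $(W,Gu^*)$ is within $o(1)$ in TV of the law of $(W,z)$, where $z\sim\mathcal N(0,W)$ given $W$.

*Proof.* Draw $u\sim\mathcal N(0,\Lambda)$, and let $\omega$ be the squared block norms of $u+e_0$, where $e_0$ is the unit vector of block $0$. For $j\in[r]$ we have $\omega_j\sim\lambda_j\chi^2_{d_j}$. With probability at least $1-re^{-c\sqrt n}$, all of these satisfy $\omega_j\ge\lambda_jd_j/2\ge h|\nu_j|$.

On this event, obtain $u^*$ by rescaling the blocks of $u+e_0$ to squared norms $\omega+h\nu$. Otherwise set $u^*=\sqrt{1+h}\,e_0$. Property 1 holds in both cases. Since $\sum_j\nu_j=0$, on the event we have $\|u^*\|^2=\|u\|^2+1$. By (G1), $\|u\|\le12\sqrt m$ with probability at least $1-2e^{-m/2}$. This gives property 2.

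By Lemma 4, $(W,Gu^*)$ is within $o(1)$ of $(W,Gu+g_0)$. The column $g_0$ does not enter $W$, so $Gu+g_0\sim\mathcal N(0,W+I)$ given $W$. By (G3) applied to block $\star$, we have $W\succeq mI$ with probability $1-o(1)$. In that case
$$\mathrm{KL}\big(\mathcal N(0,W+I)\,\|\,\mathcal N(0,W)\big)\le\tfrac14\|W^{-1}\|_F^2\le\frac1{4m}.$$
Pinsker's inequality gives property 3. ∎

**Theorem 2.** Let $1\le m\le n/400$, $T\le e^{\sqrt n}$ and $K\ge2T$. For every $m$-projected algorithm there is an instance with
$$\mathrm{Regret}(T)\ge c\,\rho(n,m)\,T.$$
The instance has the same contexts in every round and noiseless payoffs in $[0,1]$.

*Proof.* Adding zero rows to $M$ changes nothing, and $\rho(n,\lceil n/\log^2n\rceil)\ge1/2$. So we may assume $m\ge n/\log^2n$.

*A random instance.* Draw $a^*$ uniformly from $[2T]$. Let $u_{a^*}=u^*$, and draw the other $u_a$, $a\in[2T]$, independently from $\mathcal N(0,\Lambda)$. Let $\Psi$ be an independent standard Gaussian $n\times d$ matrix. Define
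$$x_a=\frac{\Psi u_a}{26\sqrt{nm}}\quad(a\le2T),\qquad x_a=0\quad(a>2T).$$
Let $\theta$ be the normalized component of $\Psi e_0$ orthogonal to the other columns of $\Psi$. Every arm other than $a^*$ pays exactly zero.

With probability $1-o(1)$, the following all hold:

- $\|\Psi\|\le2\sqrt n$, by (G3).
- $\|u_a\|\le13\sqrt m$ for all $a$, by (G1), Lemma 5 and a union bound.
- $\theta^\top\Psi e_0\ge\sqrt n/2$, since its square is $\chi^2_{n-d+1}$ and $d\le n/2$.

Call such a draw *valid*. In a valid draw all contexts lie in the unit ball, and arm $a^*$ pays at least
$$\Delta=\frac{\sqrt{h/m}}{52}=\frac{\sqrt{n/m}}{520\,r}\ge c\,\rho(n,m).$$

*What the learner sees.* Factor $M=M'P$, where $P\in\mathbb R^{m\times n}$ has orthonormal rows. For every $M$, the matrix $G=P\Psi$ is standard Gaussian, so it is independent of the learner's randomness. The projected contexts are functions of $M$ and $(Gu_a)_{a\le2T}$.

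Given $G$, $u^*$ and $a^*$, the vectors $Gu_a$ with $a\ne a^*$ are i.i.d. $\mathcal N(0,W)$. The law of $(a^*,(Gu_a)_a)$ is therefore obtained by applying a fixed Markov kernel to $(W,Gu^*)$. By Lemma 5, it is within $o(1)$ of the law under which all $2T$ vectors are i.i.d. $\mathcal N(0,W)$ given $W$. Under that law they are independent of $a^*$.

*Regret.* Run the algorithm on the projected contexts with every payoff replaced by zero, extending it arbitrarily to invalid inputs. It plays at most $T$ arms, so it plays $a^*$ with probability at most $1/2+o(1)$. The real run agrees with this run until $a^*$ is played.

Hence, with probability at least $1/2-o(1)$, the draw is valid and the real run never plays $a^*$. Some valid instance therefore has probability at least $1/3$ that $a^*$ is never played. Its regret is at least $\Delta T/3$. ∎

**Corollary 1.** If $1\le m\le n/400$, $n^{1.2}\le T\le K/2$ and $\log(KT)\le n^{0.05}$, then
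$$c\,\rho(n,m)\,T\le\mathcal R(n,m,K,T)\le C\,\rho(n,m)\,T.$$
For $K,T$ in this range and any $1\le m\le n$, we have $\mathcal R=o(T)$ as $n\to\infty$ if and only if $n/m=o(\log^2n)$.

*Proof.* The lower bound is Theorem 2. If $m<n/\log^2n$, then $\rho=1$ and every algorithm has regret at most $2T$. Otherwise Theorem 1 applies, and $n^{1.1}\le\rho T$. This upper bound holds for all $m\le n$, which proves the "if" direction. If $n/m\ne o(\log^2n)$, then along a subsequence $m\le n/400$ and $\rho$ is bounded away from zero, so Theorem 2 gives the converse. ∎

## 5. Discussions

The linear term in the bound of Yu (2019) cannot be removed by changing the analysis, the algorithm or the random matrix. Suppose $m\le n/400$ and a guarantee has the form $\mathrm{poly}(n,\log(KT))\,T^{1-\delta}+\alpha'T$, with $\delta>0$ fixed and $\alpha'$ depending only on $n$ and $m$. Taking $T$ to be a large power of $n$ in Theorem 2 forces $\alpha'=\Omega(\rho)$. Theorem 1 attains this coefficient.

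The results are asymptotic, and the constants in XRAP are far too large for practical use. The exact rate for $n/400<m<n$ remains open. Theorem 1 assumes contexts that do not react to the learner. Theorem 2 concerns a single projection chosen before play, and does not limit sketches that adapt to the data.
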